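# The Degree Carried by the Lineality Space of a Regular Normal Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** For copositive–plus matrices, the lineality space of an affine variational inequality can always be removed. We ask what it contributes when removal fails. Let A be regular with respect to a polyhedral cone K; this holds, for example, if A is an L-matrix whose homogeneous problem has only the zero solution. Let d be the degree of its normal map. We construct a polyhedron with recession cone K on which an open set of right-hand sides has exactly |d| solutions, the fewest possible. Hence all problems with matrix A and recession cone K are solvable if and only if d ≠ 0. Without lineality d = 1, but with two lines every integer occurs. For semimonotone R₀ mixed complementarity problems whose free block has nullity k ≥ 1, the values of |d| are exactly the absolute degrees of R₀-matrices of order k.

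**Keywords:** *Normal maps, lineality space, L-matrices, degree theory, mixed complementarity problems*

**AMS Subject Classification:** 90C33, 47H11, 52B11

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and let $C\subset\mathbb R^n$ be a nonempty polyhedron with recession cone $K$. The affine variational inequality asks for $z\in C$ with

$$\langle Az-a,\,z'-z\rangle\ge0\qquad\forall z'\in C.\tag{AVI}$$

Its solutions correspond one-to-one to those of $A_C(x)=a$, where $A_C(x)=A\pi_C(x)+x-\pi_C(x)$ is the normal map [12] and $\pi_C$ is the Euclidean projection. The problem is *feasible* if $Az-a$ lies in the dual cone $K^*$ for some $z\in C$.

The pivotal methods of [3, 9] assume that $A$ is invertible on the lineality space $L=\operatorname{lin}K$. Cao and Ferris [2] showed that $L$ can be removed without this assumption when $A$ is copositive–plus with respect to $K$, and asked about an extension to L-matrices. We work with the following classes.

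**Definition 1.1.** *Let $\operatorname{SOL}(q)$ be the set of $z\in K$ with $Az+q\in K^*$ and $\langle z,Az+q\rangle=0$. With respect to $K$, the matrix $A$ is*

- R₀ *if $\operatorname{SOL}(0)=\{0\}$;*
- semimonotone *if $\operatorname{SOL}(q)\subset L$ for all $q\in\operatorname{ri}K^*$;*
- regular *if it is R₀ and $\operatorname{SOL}(q)\subset L$ for all $q$ in some nonempty relatively open subset of $\operatorname{ri}K^*$.*

Regularity is modelled on Karamardian's condition [8]. An L-matrix [3] is a semimonotone matrix satisfying a further condition on the nonzero elements of $\operatorname{SOL}(0)$. A semimonotone R₀-matrix is therefore both regular and an L-matrix.

Regular problems without lineality are always solvable, but one line can change this. Take

$$A=\begin{bmatrix}0&1&1&-1\\1&1&0&0\\-1&0&1&0\\0&0&0&1\end{bmatrix},\qquad C=K=\mathbb R\times\mathbb R^3_+ .$$

For $q\in K^*$ and $z\in\operatorname{SOL}(q)$, the last row forces $z_4=0$ and the first then forces $z_2=z_3=0$. If $q=0$, the middle rows give $z_1=0$. So $A$ is a regular L-matrix. For $a=(-1,0,0,0)$ the point $(0,0,0,1)$ is feasible, yet a solution would need both $z_4=0$ and $z_4\ge1$.

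We therefore ask what an irremovable lineality space contributes to the problem. For regular matrices it contributes an integer, the degree $d$ of $A_K$, which can be read from the blocks coupling $L$ to the other variables (Proposition 2.4). Our main result, Theorem 3.3, is that $|d|$ is the least number of solutions attained on an open set of right-hand sides, as $C$ ranges over the polyhedra with recession cone $K$. In particular, $d=0$ always produces unsolvable problems.

To describe the possible degrees, put

$$N=\{z\in L: Az\perp L\},\qquad N'=\{z\in L:A^\top z\perp L\},$$

and define the *nullity* $k=\dim N$ and the *defect* $r=k-\dim(AN\cap A^\top N')$. A copositive–plus R₀-matrix has $r=0$, by the skew-symmetry in [2, Lemma 3.3]. For regular matrices we show that $|d|=1$ if $r=0$, that $|d|\le1$ if $r=1$, and that every integer occurs with $r=2$. For semimonotone R₀ mixed complementarity problems, the computation of $|d|$ reduces to a problem in $k$ variables, however many sign constraints there are.

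That a nonzero degree gives existence is standard [4]. The closest earlier work is by Gowda and Pang [5], who used degree theory to obtain sufficient conditions for mixed problems with a singular free block. The converse fails for linear complementarity problems (LCPs) in general [7], although it holds for special classes such as certain exact order matrices [13]. On a fixed cone it fails even for regular L-matrices (Example 4.3), so it is essential that the polyhedron may vary. Our construction combines Hopf's extension theorem [6] with the usual lifting of a Bregman Voronoi diagram [1].

We use the following notation. For a polyhedron $C$, the set of minimizers of $\langle y,\cdot\rangle$ on $C$ is $C(y)$. A generator of $C$ that is not optimal for $y$ is not optimal for nearby vectors. Hence, for $y\in(\operatorname{rec}C)^*$,

$$C(y')\subset C(y)\quad\text{for all }y'\text{ near }y.\tag{1}$$

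The positive and negative parts of a vector are $t^+$ and $t^-$. We often use the following *selection principle*. Suppose each point of a subset of Euclidean space has a nonempty convex set of allowed values, and every allowed value remains allowed nearby. Then a partition of unity gives a smooth allowed selection, which can be taken constant near finitely many prescribed points.

## 2. Basic Reductions

We begin with the standard degree argument.

**Lemma 2.1.** *Let $A$ be R₀ with respect to $K=\operatorname{rec}C$. Then $A_C$ is proper, and its degree equals $d:=\deg A_K$. Problem (AVI) has at least $|d|$ solutions for almost every $a$. If $d\neq0$, it has a solution for every $a$.*

*Proof.* The map $A_K$ is positively homogeneous and vanishes only at the origin, so $|A_K(x)|\ge\kappa|x|$ for some $\kappa>0$. We have $\pi_C(tx)/t=\pi_{C/t}(x)$, and $C/t\to K$ in Hausdorff distance as $t\to\infty$. Thus $A_C(x)-A_K(x)=o(|x|)$, and the linear homotopy between the two maps is proper. Since $A_C$ is piecewise affine, almost every $a$ has finitely many preimages, each of local degree $\pm1$. □

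Choose orthonormal coordinates in which $K=L\times\bar K$ and $C=L\times\bar C$, with $\bar K\subset\mathbb R^m$ pointed. The next reduction is a two-sided form of the Schur complement step in [2, 12].

**Proposition 2.2.** *There are matrices $E\in\mathbb R^{k\times m}$, $F\in\mathbb R^{m\times k}$, $G\in\mathbb R^{m\times m}$ and a linear surjection $a\mapsto(b,p)$, all independent of $\bar C$, such that the solutions of (AVI) correspond one-to-one to the pairs $(u,v)$ with*

$$Ev=b,\qquad v\in\bar C(p+Fu+Gv).\tag{2}$$

*The matrix $\left[\begin{smallmatrix}0&E\\F&G\end{smallmatrix}\right]$ inherits each property in Definition 1.1, with respect to $\mathbb R^k\times\bar K$. In the R₀ case its degree is $\pm d$. Moreover, $r=k-\dim(\operatorname{im}F\cap\operatorname{im}E^\top)$.*

*Proof.* Partition $A$ and $a$ conformally with $L\times\mathbb R^m$. Choose invertible $X,T$ with $XA_{11}T=\operatorname{diag}(I,0_k)$, and write

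$$XA_{12}=\begin{bmatrix}E'\\E\end{bmatrix},\qquad A_{21}T=\begin{bmatrix}F'&F\end{bmatrix},\qquad Xa_1=\begin{bmatrix}b'\\b\end{bmatrix}.$$

For $z=(T(w,u),v)$, the equations associated with $L$ are $w=b'-E'v$ and $Ev=b$. Eliminating $w$ gives (2) with $G=A_{22}-F'E'$ and $p=F'b'-a_2$. Taking $a_1=0$ shows that the three properties are inherited.

On the normal map, the same operations are homeomorphic changes of variables that split off an identity map. They therefore preserve the absolute degree. Finally, $AN=\{0\}\times\operatorname{im}F$ and $A^\top N'=\{0\}\times\operatorname{im}E^\top$. □

From now on $A$ is regular and has this reduced form. We call (2) with $\bar C=\bar K$ and $b=0$ the *cone problem*. There is a nonempty open set $U\subset\operatorname{int}\bar K^*$ such that all solutions of the cone problem have $v=0$ when $p\in U$.

If $k=0$, the solution for $p\in U$ is unique and the normal map is the identity near it, so $d=1$. Assume therefore that $k\ge1$. Fix $q\in U$ and put

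$$Q=\{u:q+Fu\in\bar K^*\},\qquad Y=\mathbb Rq+\operatorname{im}F,\qquad D=Y\cap\bar K^*.$$

**Lemma 2.3.**

(a) *$Fu\in\bar K^*$ only if $u=0$. The set $Q$ is a polytope, and $u\in\operatorname{int}Q$ if and only if $q+Fu\in\operatorname{int}\bar K^*$. Also $\dim Y=k+1$, and each ray of $D$ meets $q+FQ$ exactly once.*

(b) *If $y\in D\setminus\{0\}$, then $\bar K(y)\cap\ker E=\{0\}$.*

(c) *Let $(u_i,v_i)$ solve (2) for a fixed $\bar C$ and data $(b_i,p_i)$, where $b_i\to0$, $p_i/\rho_i\to q$ and $\rho_i\to\infty$. Then there is $y\in D\setminus\{0\}$ with $v_i\in\bar C(y)$ along a subsequence.*

*Proof.* (a) If $Fu\in\bar K^*$, then $(u,0)$ solves the cone problem with $p=0$, so $u=0$. Hence $Q$ is bounded and $\bar K\ne\{0\}$. The description of $\operatorname{int}Q$ follows from $q\in\operatorname{int}\bar K^*$. If $\theta q+Fu\in\bar K^*$ with $\theta\le0$, then $Fu\in\bar K^*$, so $u=0$ and then $\theta=0$. This gives the remaining assertions.

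(b) We may take $y=q+Fu$. If $z\in\bar K(y)\cap\ker E$, then $(u,\varepsilon z)$ solves the cone problem for $p=q-\varepsilon Gz$. This vector lies in $U$ for small $\varepsilon>0$, so $z=0$.

(c) Let $y_i=p_i+Fu_i+Gv_i$ and $\nu_i=\rho_i+|u_i|+|v_i|$. Along a subsequence,

$$(\rho_i,u_i,v_i)/\nu_i\to(\theta,u,z)\ne0,\qquad y_i/\nu_i\to y=\theta q+Fu+Gz\in\bar K^*.$$

Here $z\in\bar K$ and $Ez=0$. For fixed $v_0\in\bar C$, dividing $\langle y_i,v_i-v_0\rangle\le0$ by $\nu_i^2$ gives $\langle y,z\rangle\le0$. So $(u,z)$ solves the cone problem for $p=\theta q$. The R₀ property excludes $\theta=0$, and then $q\in U$ gives $z=0$. Thus $y\in D\setminus\{0\}$, and (1) applies. □

Call a continuous map $g:Q\to\mathbb R^k$ *admissible* if

$$q+Fu+E^\top g(u)\in\operatorname{int}\bar K^*\qquad\forall u\in Q.\tag{3}$$

This condition does not involve $G$.

**Proposition 2.4.** *Admissible maps exist. Every admissible $g$ is nonzero on $\partial Q$ and satisfies $\deg(g,\operatorname{int}Q,0)=d$.*

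*Proof.* Let $u\in Q$ and $y=q+Fu$. By Lemma 2.3(b) and Gordan's theorem, there is $\gamma$ with $\langle\gamma,Ez\rangle>0$ on $\bar K(y)\setminus\{0\}$. For small $\varepsilon>0$, the vector $y+\varepsilon E^\top\gamma$ is positive on every extreme ray of $\bar K$. The selection principle now gives an admissible map. By Lemma 2.3(a), an admissible map has no zero on $\partial Q$.

Extend $g$ continuously to $\mathbb R^k$ and define

$$H_{\tau,\sigma}(u,\xi)=\big(Ev+\sigma g(u),\ q+Fu+\tau Gv+\xi-v\big),\qquad v=\pi_{\bar K}(\xi).$$

The map $H_{1,0}$ is a translate of $A_K$. We first decrease $\tau$ to $0$ and then increase $\sigma$ to $1$. At every zero along the way we have $v=0$:

- If $\tau>0=\sigma$, then $(u,\tau v)$ solves the cone problem for $q$.
- If $\tau=\sigma=0$, Lemma 2.3(b) applies.
- If $\tau=0<\sigma$, then $u\in Q$ and $\langle q+Fu+E^\top g(u),v\rangle=-\sigma|g(u)|^2\le0$, so (3) applies.

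All zeros therefore lie in the compact set $\{(u,-q-Fu):u\in Q\}$, and the degree is preserved. The zeros of $H_{0,1}$ have $g(u)=0$, hence $-\xi\in\operatorname{int}\bar K^*$. Near them $H_{0,1}(u,\xi)=(g(u),\,q+Fu+\xi)$, whose degree is that of $g$. □

## 3. Solution Counts for Regular Normal Maps

We now show that the bound in Lemma 2.1 is attained. First we find a map with exactly $|d|$ zeros that satisfies (3) on a suitable cross-section of $D$. Then we realize this map on the vertices of a polyhedron. Convexity forces some of its components to be partial derivatives of a convex function, and the first lemma provides for this.

**Lemma 3.1.** *Suppose $E\bar K=\mathbb R^k$. After an invertible change of rows, $E$ splits into blocks $E_0,E_1$ with $k_0$ and $k_1\le r$ rows, and there is $F_1\in\mathbb R^{m\times k_1}$ such that the following hold for*

$$y(s)=q-E_0^\top s_0-F_1s_1,\qquad P=\{s=(s_0,s_1):y(s)\in\bar K^*\}.$$

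(a) *The columns of $[\,q\ \ E_0^\top\ \ F_1\ \ E_1^\top]$ are independent, and the first three blocks span $Y$. The set $P$ is a polytope, $y(P)$ meets each ray of $D$ exactly once, and $y(s)\in\operatorname{int}\bar K^*$ exactly when $s\in\operatorname{int}P$.*

(b) *There is a continuous $h=(h_0,h_1):P\to\mathbb R^k$ with exactly $|d|$ zeros, all in $\operatorname{int}P$, such that*

$$y(s)+E^\top h(s)\in\operatorname{int}\bar K^*\qquad\forall s\in P.\tag{4}$$

(c) *There is a smooth $\varphi$ with positive definite Hessian on $P$ and $\nabla_{s_0}\varphi=h_0$. Near each zero of $h$, the function $\varphi$ is quadratic and $h$ is an invertible affine map.*

*Furthermore, $|d|=1$ if $k_1=0$, and $|d|\le1$ if $k_1=1$.*

*Proof.* The hypothesis says that $E^\top\gamma\in\bar K^*$ only for $\gamma=0$. Thus the subspace $R=Y\cap\operatorname{im}E^\top$ misses the compact convex set $q+FQ$. By separation, there is a linear functional $\ell$ on $Y$ that vanishes on $R$, is positive on $D\setminus\{0\}$, and has $\ell(q)=1$.

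Change the rows of $E$ so that the columns of $E_0^\top$ are a basis of $R$; this does not affect $|d|$. Let $F_1$ complete them to a basis of $\ker\ell$. Then (a) holds. Also $k_1\le r$, because $R\supset\operatorname{im}F\cap\operatorname{im}E^\top$.

Let $P_1$ be the projection of $P$ onto the $s_1$ coordinates, and consider the condition

$$y(c,s_1)+E_1^\top\gamma\in\operatorname{int}\bar K^*.\tag{5}$$

For each $s_1\in P_1$ some pair $(c,\gamma)$ satisfies it: rescale (3) at a point of $P$ above $s_1$, and absorb the $E_0^\top$ term into $c$. By (a), we can take $\gamma=0$ if and only if $s_1\in\operatorname{int}P_1$. Selecting such pairs on $\partial P_1$ gives a continuous map $\gamma:\partial P_1\to\mathbb R^{k_1}\setminus\{0\}$. Let $\delta$ be its degree.

We extend $\gamma$ to $P_1$ with exactly $|\delta|$ zeros, near each of which it is affine with determinant of the sign of $\delta$.

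- If $k_1\ge2$, prescribe such affine maps on $|\delta|$ disjoint balls in $\operatorname{int}P_1$. Hopf's theorem [6, Chapter 5] says that a map of total degree zero from the boundary of a compact connected oriented $k_1$-manifold to the sphere $S^{k_1-1}$ extends over the manifold. Apply it to $P_1$ with the open balls removed.
- If $k_1=1$, interpolate linearly. Here $|\delta|\le1$.
- If $k_1=0$, the single point of $P_1$ is a zero, and we put $\delta=1$.

For each $s_1\in P_1$, the pairs $(c,\eta)$ with $\eta>0$ for which $(c,\eta\gamma(s_1))$ satisfies (5) form a convex set. It is nonempty: take $\eta=1$ on the boundary and $\eta$ small in the interior. Select smooth functions $c(s_1)$ and $\eta(s_1)$, constant near the zeros of $\gamma$, and put

$$h(s)=\big(s_0-c(s_1),\ \eta(s_1)\gamma(s_1)\big).$$

Then (4) follows from (5). Each zero $s_1$ of $\gamma$ gives exactly one zero $(c(s_1),s_1)$ of $h$, which lies in $\operatorname{int}P$ by (5). Hence $h$ has $|\delta|$ zeros and degree $\delta$.

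Write $q+Fu=\lambda(u)y(\chi(u))$, where $\lambda(u)=\ell(q+Fu)>0$ and $\chi:Q\to P$ is a homeomorphism. The map $u\mapsto\lambda(u)h(\chi(u))$ is admissible, so $|\delta|=|d|$ by Proposition 2.4. This proves (b) and the final assertion.

For (c), take

$$\varphi(s)=\tfrac12|s_0-c(s_1)|^2+\tfrac\mu2|s_1|^2.$$

The leading block of its Hessian is $I$, with Schur complement $\mu I-\sum_i(s_0-c(s_1))_i\nabla^2c_i(s_1)$. This is positive definite on $P$ for large $\mu$. □

**Lemma 3.2.** *Suppose $E\bar K=\mathbb R^k$. There is a polyhedron $\bar C$ with recession cone $\bar K$ such that $0\in E\bar C(y)$ holds on exactly $|d|$ rays of $D$. For nonzero $y$ on each such ray, $\Delta=\bar C(y)$ is a $k$-simplex, $0\in\operatorname{int}E\Delta$, and the only elements of $Y$ that are constant on $\Delta$ are the multiples of $y$.*

*Proof.* By Lemma 3.1(a), for every $s\in P$ there is $v(s)\in\mathbb R^m$ with

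$$Ev(s)=h(s),\qquad F_1^\top v(s)=\nabla_{s_1}\varphi(s),\qquad\langle q,v(s)\rangle=\langle s,\nabla\varphi(s)\rangle-\varphi(s).$$

Since $h_0=\nabla_{s_0}\varphi$, for $t\in P$ we obtain

$$\langle y(t),v(s)\rangle=B(t,s)-\varphi(t),\qquad B(t,s):=\varphi(t)-\varphi(s)-\langle\nabla\varphi(s),t-s\rangle.\tag{6}$$

On $P$, the function $B$ lies between two positive multiples of $|t-s|^2$. Around the zeros $s^*$ of $h$, fix disjoint balls in $\operatorname{int}P$ on which $h$ is affine and $\varphi$ is quadratic. On each ball, $B(t,s)=\|t-s\|_*^2$ for an inner product norm $\|\cdot\|_*$.

Take a finite $\varepsilon$-net of $P$. For each zero $s^*$, delete the points with $\|s-s^*\|_*\le\varepsilon$. In their place insert the vertices $w_0,\dots,w_k$ of a simplex that is regular in this norm, with centre $s^*$ and circumradius $\varepsilon$. Call the resulting set $\Sigma$ and put

$$\bar C=\operatorname{conv}v(\Sigma)+\bar K.$$

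Let $\Sigma(t)$ be the set of minimizers of $B(t,\cdot)$ on $\Sigma$. Its points lie within $O(\varepsilon)$ of $t$, uniformly in $t\in P$. By (6),

$$\bar C(y(t))=\operatorname{conv}v(\Sigma(t))+\bar K(y(t)).$$

Suppose $0\in E\bar C(y(t))$. Then $\sum_s\lambda_sh(s)+Ez=0$ for convex weights $\lambda_s$ on $\Sigma(t)$ and some $z\in\bar K(y(t))$. By (4),

$$\langle h(t),Ez\rangle=\langle y(t)+E^\top h(t),z\rangle\ge0.$$

Hence $\langle h(t),\sum_s\lambda_sh(s)\rangle\le0$, which gives $|h(t)|\le\max_{s\in\Sigma(t)}|h(t)-h(s)|$. The right side tends to zero uniformly with $\varepsilon$. For small $\varepsilon$ this is impossible if $h$ has no zeros. Otherwise it places $t$ and $\Sigma(t)$ in the fixed ball around some zero $s^*$.

In that case $y(t)\in\operatorname{int}\bar K^*$, so $z=0$. Since $h$ is affine and invertible on the ball, $\sum_s\lambda_ss=s^*$. Therefore

$$\sum_s\lambda_s\|s-t\|_*^2=\sum_s\lambda_s\|s-s^*\|_*^2+\|t-s^*\|_*^2\ \ge\ \varepsilon^2+\|t-s^*\|_*^2=\frac1{k+1}\sum_{i=0}^k\|w_i-t\|_*^2 .$$

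The left side is at most each $\|w_i-t\|_*^2$, by the definition of $\Sigma(t)$. So the $w_i$ are equidistant from $t$, and $t=s^*$.

Conversely, $\Sigma(s^*)=\{w_0,\dots,w_k\}$, and the points $Ev(w_i)=h(w_i)$ are affinely independent with barycentre $0$. Thus $\Delta=\bar C(y(s^*))$ is a $k$-simplex with $0\in\operatorname{int}E\Delta$.

Finally, modulo $y(s^*)$, an element of $Y$ has the form $E_0^\top s_0+F_1s_1$. Its value at $v(w_i)$ is $\langle s,\nabla\varphi(w_i)\rangle$. The points $\nabla\varphi(w_i)$ are affinely independent, so these values agree only if $s=0$. □

We can now prove the main result, which we state for the original, unreduced problem.

**Theorem 3.3.** *Let $A$ be regular with respect to a polyhedral cone $K$, and let $d=\deg A_K$.*

(a) *For every polyhedron $C$ with $\operatorname{rec}C=K$, (AVI) has at least $|d|$ solutions for almost every $a$.*

(b) *For some polyhedron $C$ with $\operatorname{rec}C=K$, (AVI) has exactly $|d|$ solutions for every $a$ in a nonempty open set.*

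*Proof.* Part (a) is contained in Lemma 2.1. For (b), Proposition 2.2 shows that it suffices to find an open set of data $(b,p)$ in (2). If $k=0$, take $\bar C=\bar K$ and $p\in U$. If $E\bar K\neq\mathbb R^k$, take $\bar C=\bar K$ and $b\notin E\bar K$. There is then no solution, and $d=0$ by Lemma 2.1.

In the remaining case, take $\bar C$ from Lemma 3.2, with simplices $\Delta_j=\bar C(y_j)$ for $1\le j\le|d|$. These faces are distinct by the last assertion of that lemma. Consider the open sets

$$O_\varepsilon=\{(b,\rho q'):\ |b|<\varepsilon,\ |q'-q|<\varepsilon,\ \rho>1/\varepsilon\}.$$

For small $b$, each $\Delta_j$ contains exactly one point $v_j(b)$ with $Ev_j(b)=b$, and this point lies in $\operatorname{ri}\Delta_j$.

Let $T_j$ be the $k$-dimensional subspace parallel to $\Delta_j$. We have $Y\cap T_j^\perp=\mathbb Ry_j$ and $y_j\notin\operatorname{im}F$, so $\mathbb R^m=\operatorname{im}F\oplus T_j^\perp$. Let $\Pi_j$ be the projection onto $T_j^\perp$ along $\operatorname{im}F$. By Lemma 2.3(a), $\Pi_jq$ is a positive multiple of $y_j$. It lies in $\operatorname{int}\bar K^*$, because $\Delta_j$ is bounded.

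For $(u,v_j(b))$ to solve (2), the vector $y=p+Fu+Gv_j(b)$ must lie in $T_j^\perp$. This determines exactly one $u$, and for that $u$,

$$y/\rho=\Pi_j\big(q'+Gv_j(b)/\rho\big).$$

For small $\varepsilon$ this is close to $\Pi_jq$. Then $\bar C(y)$ is nonempty and, by (1), contained in $\Delta_j$. As $y$ is constant on $\Delta_j$, we get $\bar C(y)=\Delta_j$. So for data in $O_\varepsilon$ there are exactly $|d|$ solutions with $v\in\bigcup_j\Delta_j$.

Suppose that other solutions $(u_i,v_i)$ existed along a sequence $\varepsilon_i\to0$. Lemma 2.3(c) would give $y\in D\setminus\{0\}$ with $v_i\in\bar C(y)$ along a subsequence. The polyhedron $E\bar C(y)$ is closed and contains $b_i\to0$, so it contains $0$. Hence $\bar C(y)$ is one of the $\Delta_j$, a contradiction. □

**Corollary 3.4.** *Let $A$ be regular with respect to a polyhedral cone $K$. Then (AVI) is solvable for all $a$ and all polyhedra $C$ with $\operatorname{rec}C=K$ if and only if $d\ne0$. If $r=0$ then $|d|=1$, and if $r=1$ then $|d|\le1$.*

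*Proof.* The equivalence follows from Lemma 2.1 and Theorem 3.3. For the bounds we may assume $k\ge1$. If $r=0$, then $\operatorname{im}E^\top=\operatorname{im}F$ has dimension $k$, so $E\bar K=\mathbb R^k$ by Lemma 2.3(a). If $r=1$, either $E\bar K=\mathbb R^k$ or $d=0$. The final assertion of Lemma 3.1 now gives both bounds. □

When $AK-K^*=\mathbb R^n$, every problem with recession cone $K$ is feasible. In that case $d\ne0$ is also the exact condition for feasibility to imply solvability on all such polyhedra.

## 4. Degrees of Semimonotone Normal Maps

The bounds in Corollary 3.4 have no analogue for defect two.

**Theorem 4.1.** *For every integer $d$ there are a polyhedral cone $K\subset\mathbb R^7$ with two-dimensional lineality space and a semimonotone R₀-matrix $A$ such that $\deg A_K=d$, $r=2$ and $AK-K^*=\mathbb R^7$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take an integer $\nu>\max(3,2|d|)$ and let $\omega=e^{2\pi i/\nu}$. Let $\bar K\subset\mathbb C\times\mathbb C\times\mathbb R$ be generated by

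$$z_j=(\omega^j,\varepsilon\omega^{dj},1)\quad(j\bmod\nu),\qquad(0,\pm1,1),\qquad(0,\pm i,1).$$

Put $q=(0,0,1)$, $Fu=(-u,0,0)$, $E(v_1,v_2,v_3)=v_2$ and $G=qq^\top$. Then $r=2$.

Let $(u,v)$ solve the cone problem for some $p\in\bar K^*$, and suppose $v\ne0$. The vector $y=p+Fu+Gv$ is positive on the last four generators. After scaling, $y=(\alpha,\beta,1)$ with $|\beta|<\sqrt2$. Hence $1+\langle\alpha,\omega^j\rangle\ge-\sqrt2\varepsilon$ for all $j$, and $1+\langle\alpha,\omega^j\rangle\le\sqrt2\varepsilon$ whenever $z_j\in\bar K(y)$.

The first inequalities bound $\alpha$, and no supporting line of a regular polygon contains two nonadjacent vertices. By compactness, we can fix $\varepsilon>0$ so small that every such face $\bar K(y)$ is generated by at most two consecutive $z_j$. Their images under $E$ make an angle less than $\pi$, which contradicts $Ev=0$. Thus $v=0$. Since $Fu\in\bar K^*$ forces $u=0$, the matrix is semimonotone and R₀.

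Here $Q=\{u:\langle u,\omega^j\rangle\le1\ \forall j\}$. On its $j$th edge an admissible map satisfies $\langle g,\omega^{dj}\rangle>0$. Since $|2\pi d/\nu|<\pi$, the map $g$ winds $d$ times around the origin, and Proposition 2.4 gives the degree.

Finally, $E\bar K=\mathbb R^2$, $q\in\bar K\cap\ker E$ and $Gq=q\in\operatorname{int}\bar K^*$. Adding a large multiple of $q$ to $v$ shows that $AK-K^*=\mathbb R^7$. □

For mixed complementarity problems the degree is more restricted. The next proof uses a decomposition of positive spanning sets of the kind introduced by Reay [11].

**Theorem 4.2.** *Fix $k\ge1$. Consider all semimonotone R₀-matrices of nullity $k$ with respect to cones $\mathbb R^l\times\mathbb R^m_+$, with $l$ and $m$ arbitrary. Their absolute degrees are exactly the absolute degrees of the R₀-matrices with respect to $\mathbb R^k_+$.*

*Proof.* Use the reduced form, in which $\bar K=\mathbb R^m_+$. Call an index set $\alpha$ *acute* if $F_{\alpha\cdot}u<0$ for some $u$. For an acute set there is $\gamma$ with $\gamma^\top E_{\cdot\alpha}>0$. Otherwise Gordan's theorem gives a nonzero $v\ge0$, supported in $\alpha$, with $Ev=0$. Scale $u$ so that $(Fu+Gv)_\alpha<0$, put $p_\alpha=-(Fu+Gv)_\alpha$, and take the other entries of $p$ large. This contradicts semimonotonicity.

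By Lemma 2.3(a), the rows $f_i$ of $F$ positively span $\mathbb R^k$. Choose a minimal positive dependence among nonzero rows, labelled $\lambda_0f_0+\dots+\lambda_\nu f_\nu=0$. Any $\nu$ of these rows are independent. With $e^i$ denoting unit vectors, define

$$v_{j,+}=\lambda_je^j,\qquad v_{j,-}=\lambda_0e^0+\dots+\lambda_{j-1}e^{j-1}\qquad(1\le j\le\nu).$$

Pass to the quotient by the span of these rows, and repeat until the quotient is zero. This produces $k$ pairs. Number them consecutively and set

$$V(t)=\sum_{j=1}^k\big(t_j^+v_{j,+}+t_j^-v_{j,-}\big).$$

Choose one vector from each pair. Their joint support omits an index from each dependence: the last index with a minus sign, or index $0$ if there is none. The corresponding rows of $F$ are therefore independent, so this support is acute. In particular, $EV(t)\neq0$ for $t\ne0$.

Within one dependence, and modulo the span of the earlier ones,

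$$F^\top v_{j,-}=-F^\top(v_{j,+}+\dots+v_{\nu,+}).$$

Hence, in the basis $\{F^\top v_{j,+}\}$ suitably ordered, the $j$th coordinate of $F^\top V(t)$ is $t_j$ plus a function of the preceding variables. So $F^\top V$ is a homeomorphism.

We claim that $\deg EV=\pm d$. Take $q=(1,\dots,1)$. For $u\notin\operatorname{int}Q$, the set $\alpha(u)=\{i:\langle f_i,u\rangle\le-1\}$ is nonempty and acute, and it can only shrink under small perturbations of $u$. Select a continuous $\gamma(u)$ with $\gamma(u)^\top E_{\cdot\alpha(u)}>0$. An admissible map has the same property on $\partial Q$. By a linear homotopy, $\gamma$ has degree $d$ there.

For $|t|_\infty=2$, put $\hat t_j=\operatorname{sgn}(t_j)(|t_j|-1)^+$. Let $\beta(t)$ be the joint support of the vectors $v_{j,\operatorname{sgn}t_j}$ with $|t_j|\ge1$. This set is acute, contains the support of $V(\hat t)\ne0$, and can only shrink under small perturbations of $t$. Select a continuous $u(t)$ with $\langle f_i,u(t)\rangle<-1$ for $i\in\beta(t)$. Then

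$$\langle\gamma(u(t)),EV(\hat t)\rangle>0,\qquad\langle u(t),-F^\top V(\hat t)\rangle>0 .$$

The map $t\mapsto\hat t$ has degree one, so $\deg EV=d\cdot\deg(-F^\top V)=\pm d$.

Write $EV(t)=E_+t^++E_-t^-$. A small perturbation makes $E_-$ invertible without creating zeros or changing the degree. Multiplication by $-E_-^{-1}$ then gives $Mt^+-t^-$, the normal map of an R₀-matrix $M$ of order $k$.

Conversely, given such an $M$, take

$$E=\begin{bmatrix}M&-I\end{bmatrix},\qquad F=\begin{bmatrix}-I\\I\end{bmatrix},\qquad G=I,\qquad\bar K=\mathbb R^{2k}_+.\tag{7}$$

With $\bar C=\bar K$, $v=(x,w)$ and $p=(p',p'')$, problem (2) reads

$$x=(u-p')^+,\qquad w=(-u-p'')^+,\qquad Mx-w=b.\tag{8}$$

If $p\ge0$, then $x$ and $w$ are complementary, so $b=0$ forces $v=0$. If also $p=0$, then $u=0$. The matrix is therefore semimonotone and R₀. The dependences $f_{k+j}+f_j=0$ give $EV(t)=Mt^+-t^-$, so its degree is $\pm\deg M_{\mathbb R^k_+}$. □

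For these problems, the criterion of Corollary 3.4 can be tested with at most $k$ linear programs and one degree computation over $2^k$ orthants. Morris's bounds on LCP degrees [10] carry over. So do Stewart's examples [14], whose absolute degrees grow like $2^k/\sqrt{2\pi k}$.

Our last example shows that $C$ cannot always be taken equal to $K$ in Theorem 3.3(b).

**Example 4.3.** In (7), use Howe's matrix [7]

$$M=\begin{bmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{bmatrix}.$$

Consider its LCP with constant vector $\theta(1,1,1,1)$, where $\theta\in\{0,1\}$, and write $s=x_1+x_2+x_3$. If $x_4>0$ and $x_i>0$ for some $i\le3$, then $4x_4=\theta+6s$ and $7x_i=\theta+3s+6x_4\ge12s$, which is impossible. A support of size $j$ within $\{1,2,3\}$ requires $(7-3j)s=j\theta$, and the support $\{4\}$ requires $4x_4=\theta$.

Hence $M$ is R₀. For $\theta=1$ the solutions are nondegenerate, and their supports are the empty set, four singletons and three pairs. The degree is $1-4+3=0$. By Theorem 3.3, the matrix (7) has unsolvable problems on some polyhedron with recession cone $K=\mathbb R^4\times\mathbb R^8_+$.

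On $K$ itself every problem is solvable, as a mountain pass argument shows. Eliminating $u$ and $w$ from (8) gives $\min(x,\nabla f(x))=0$, where

$$f(x)=\tfrac12\langle x,Mx\rangle-\langle b,x\rangle+\tfrac12\big|(-p'-p''-x)^+\big|^2.$$

Suppose this equation has no solution. Since $M$ is R₀ and $\nabla f(x)-Mx$ is bounded on $\mathbb R^4_+$, we have $|\min(x,\nabla f(x))|\ge\kappa>0$ there. The globally Lipschitz flow $\dot x=-\min(x,\nabla f(x))$ preserves $\mathbb R^4_+$ and decreases $f$ at rate at least $\kappa^2$.

On $Z=\{x\ge0:x_4=s\}$ we have $\langle x,Mx\rangle\ge4s^2$, so $\inf_Zf$ is finite. For large $t$, the points $te^1$ and $te^4$ lie on opposite sides of $Z$ and have $f<\inf_Zf$. Their trajectories therefore never cross $Z$. The flow eventually carries the whole segment between them below the level $\inf_Zf$, although its image must still meet $Z$. This is a contradiction.

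## 5. Conclusions

For a regular matrix, the lineality space carries a degree whose absolute value is the least number of solutions on an open set of right-hand sides, over all polyhedra with the given recession cone. In particular, this degree decides whether all such problems are solvable. When $|d|\ne1$, no reduction that preserves $|d|$ can lead to a regular problem without lineality. This obstruction occurs among L-matrices with a single line, and it takes every value with two.

Our results assume the R₀ property, and we have not bounded the number of vertices needed in Theorem 3.3. It remains to find a pivotal method that starts from the reduction in Theorem 4.2 and computes a solution whenever $d\neq0$.
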